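\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Chained Targeted Regularization for Causal Effect Estimation:\\ $K$ Propensity Heads Give Feedback Bias of Exact Order $2K+1$}
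\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Networks (NNs) for causal effect estimation are often trained with targeted regularization, which fits an outcome head, a propensity head and a fluctuation parameter by minimizing one loss.
However, the regularizer feeds outcome errors back into the propensity head, so a correct propensity model does not by itself protect the estimate.
We determine how small this feedback can be made, for outcomes in any Exponential Dispersion Family (EDF).
First, we introduce chained targeted regularization, which links $K$ propensity heads through a telescoping regularizer.
With propensity error $r_1$ and outcome error $r_2$, its remainder is $O(r_1r_2+r_2^{2K+1})$.
The infinite chain is one fixed per-sample loss whose joint minimizer has the doubly robust remainder $O(r_1r_2)$ without sample splitting, and logarithmically many heads suffice at sample size $n$.
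Second, we prove that the exponent $2K+1$ is optimal for every $K$, among all losses that access the covariates through the heads and grow quadratically in the fluctuation.
Without the growth condition, the best error that can be guaranteed from excess risk $\tau$ is of order $\tau^{K/(2K+1)}$.
\end{abstract}

\section{Introduction}

NNs are a standard tool for estimating causal effects from observational data. Semiparametric theory removes their first-order bias in two stages. An outcome model and a propensity score are fitted first. They are then frozen and combined by augmented weighting \citep{rrz,dml} or by targeted maximum likelihood \citep{tmle}. The remaining bias is the product of the two fitting errors.

Targeted regularization aims to obtain the same guarantee in one stage. \citet{shi} added a fluctuation term to the training loss, so that the minimizer solves the efficient influence function equation. \citet{nie} extended the idea to continuous treatments, and \citet{riesznet} to general linear functionals. Most recently, \citet{li} developed it for EDF outcomes such as binary responses and counts.

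However, the double robustness statements for these methods are conditional on the \emph{fitted} heads. For instance, the convergence theorem of \citet{li} assumes that $\hat\pi=\pi$ or $\hat\mu=\mu$ at the joint minimizer. A correct propensity class does not guarantee this. When the outcome model is inaccurate, the propensity head can lower the loss by leaving the truth and fitting the outcome residual. This raises two questions. Can a different loss recover the two-stage guarantee? If so, how large must the network be?

We answer both in terms of the number of propensity heads. Our contributions are the following.
\begin{enumerate}
\item \textbf{A doubly robust end-to-end loss.}
We construct a loss in which each propensity head corrects only the error left by its predecessor. Feedback then decays geometrically along the chain. The remainder is $O(r_1r_2+r_2(C\beta r_2^2)^K)$, where $\beta$ is the regularization weight, and its statistical part does not grow with $K$ (Theorem~\ref{thm:upper}). The assumptions concern the model classes and not the fitted heads.

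\item \textbf{The exact value of a head.}
Among all $K$-head losses with curvature $\beta$ in the fluctuation, the smallest worst-case bias is of order $r_1r_2+\beta^Kr_2^{2K+1}$ (Theorem~\ref{thm:sharp}(a)). Each head gains exactly two powers of the outcome error. The lower bound allows nonsmooth losses and infinite-dimensional fluctuation parameters.

\item \textbf{The exact cost of a flat loss.}
Feedback can also be reduced by flattening the regularizer, at the price of more precise optimization. Over all bounded $K$-head losses, the optimal error at excess risk $\tau$ is $\tau^{K/(2K+1)}$, up to factors polynomial in $K$ (Theorem~\ref{thm:sharp}(b)). Hence order $\log(1/\tau)/\log\log(1/\tau)$ heads are necessary and sufficient to match the two-stage error $\sqrt\tau$ up to logarithms.
\end{enumerate}
Appendix~\ref{app:related} discusses related work, and Appendix~\ref{app:proofs} contains the proofs.

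\section{Problem Statement and Notations}

We observe $n\ge2$ independent copies of $Z=(X,A,Y)\sim\mP$. The covariate $X$ has an arbitrary law on $[0,1]^d$. The treatment space $\cA$ is $\{0,1\}$ with counting measure or $[0,1]$ with Lebesgue measure. Given $(X,A)$, the outcome follows a fixed nondegenerate EDF with cumulant function $\kappa$, canonical link $h=(\kappa')^{-1}$ and fixed dispersion. We write $f_{u}$ for the member with mean $u$, and
\[
\ell(y,u)=\kappa(h(u))-y\,h(u)
\]
for the negative log-likelihood, up to scale and a term free of $u$.

The conditional mean $\mu(x,a)$ takes values in a compact interval $\cM=[\mu_-,\mu_+]$, with $\mu_-<\mu_+$ and with $h(\cM)$ in the interior of the natural parameter space. The propensity score $\pi(a\mid x)$ takes values in $[c_\pi,1/c_\pi]$, where $0<c_\pi\le1/3$. An \emph{outcome class} $\cU$ is any nonempty set of measurable $\cM$-valued functions. A \emph{propensity class} $\cQ$ is any nonempty set of conditional densities with values in $[c_\pi,1/c_\pi]$.

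Under ignorability, the average dose canonical function (ADCF) of \citet[Eq.~(2)]{li} is
\[
\psi_a=h\bigl(\mE[Y\mid do(A=a)]\bigr)=h\bigl(\mE[\mu(X,a)]\bigr).
\]
Since $h$ is bi-Lipschitz on $\cM$, we work on the mean scale, with the target
\begin{equation}\label{eq:target}
\chi(\mP)=\int_{\cA}b(a)\,\mE[\mu(X,a)]\,da,\qquad b:\cA\to[-2,2]^J .
\end{equation}
For a binary treatment, $b(a)=a$ gives $\chi=h^{-1}(\psi_1)$ and $b(a)=2a-1$ gives the average treatment effect. For a continuous treatment, a vector of basis functions gives the sieve coefficients of the dose curve. \citet{li} go on to estimate $\mE[h(\mu(X,a))]$, which in general differs from $\psi_a$ when $h$ is nonlinear. Our lower bounds cover that estimand too (Remark~\ref{rem:scope}).

\paragraph{Notation}
$\mP_n$ is the empirical measure and $\|\cdot\|$ is the $L^2(\mP)$ norm. On $\mR^J$ we use $\langle u,v\rangle=J^{-1}\sum_ju_jv_j$ and $|u|^2=\langle u,u\rangle$. The positive constants $c,C$ may change between occurrences and depend only on the EDF, $\cM$ and $c_\pi$. A \emph{$\tau$-minimizer} of a function is a point whose value exceeds the infimum by at most $\tau$.

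\section{End-to-End Estimator}\label{sec:schemes}

In this section we define the estimators among which we seek the optimum. Here and in Section~\ref{sec:optimal}, the treatment is binary and $\chi=\mE[\mu(X,1)]$.

\begin{definition}[$K$-head scheme]\label{def:scheme}
A parameter $w=(m,q_1,\dots,q_K,\epsilon)$ consists of an outcome head $m$, propensity heads $q_1,\dots,q_K$, and a fluctuation parameter $\epsilon$ in an arbitrary fixed set. A \emph{scheme} assigns to every $w$ a loss $\cL_w$ and a readout $\Psi$ such that:
\begin{enumerate}
\item[(D1)] $\cL_w(x,a,y)$ is a measurable function of $a$, $y$ and the head outputs $m(x,\cdot)$, $q_1(\cdot\mid x),\dots,q_K(\cdot\mid x)$. This function may depend on $w$ in any way.
\item[(D2)] $0\le\int\cL_w(x,a,y)\,f_u(dy)\le1$ for all $w,x,a$ and all $u\in\cM$.
\item[(D3)] $\Psi(w)=\Psi(w,\mP_{X,A})$ is any real function of $w$ and the law of $(X,A)$.
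\end{enumerate}
Given classes $\cU$ and $\cQ$, the scheme minimizes $\mP\cL_w$ over $m\in\cU$, $q_i\in\cQ$ and $\epsilon$, and reports $\Psi(w)$. On data, $\mP_n$ replaces $\mP$.
\end{definition}

Condition (D1) treats the networks as black boxes. It allows arbitrary penalties on the heads, and it allows $\epsilon$ to be a further network applied to their outputs. Condition (D2) fixes the scale of the loss. Condition (D3) is what makes the method end-to-end: the outcomes are used only in training.

\paragraph{Worst-case error.}
Let $\Err(\tau;r_1,r_2)$ be the supremum of $|\Psi(w)-\chi(\mP)|$ over all laws and classes with
\[
\inf_{q\in\cQ}\|q-\pi\|\le r_1,\qquad \inf_{m\in\cU}\|m-\mu\|\le r_2,
\]
and over all $\tau$-minimizers $w$ of $\mP\cL_w$. Thus $\Err(0;r_1,r_2)$ is the worst-case bias of the population minimizer. Two-stage augmented weighting, with each fit solved to tolerance $\tau$, has error $O(r_1r_2+\sqrt\tau)$.

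\begin{definition}[Stability]
A scheme is \emph{$\beta$-stable} if, for every law and every fixed value of the heads, the risk attains its minimum over $\epsilon$, and
\[
\mP\cL_w-\mP\cL_{w^*}\ge\beta\,|\Psi(w)-\Psi(w^*)|^2
\]
whenever $w^*$ is such a minimizer and $w$ has the same heads.
\end{definition}

Stability holds when the risk is strongly convex in $\epsilon$ and the readout is Lipschitz in $\epsilon$. With bounded heads and $\epsilon$ in a compact convex set, the objective of \citet{shi} and the Bernoulli and Poisson objectives of \citet{li} give stable one-head schemes after rescaling.

\section{Methodology}

Section~\ref{sec:chain} constructs the chained loss and Section~\ref{sec:rate} gives its convergence rate. Section~\ref{sec:optimal} shows that no scheme does better. Section~\ref{sec:examples} specializes the results to two families.

\subsection{Chained Targeted Regularization}\label{sec:chain}

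Define the weighted residual and the pseudo-outcome
\[
D(m,q)=\frac{b(A)\{Y-m(X,A)\}}{q(A\mid X)},\qquad
\phi_m=\int_\cA b(a)\,m(X,a)\,da+D(m,\pi).
\]
The efficient influence function of $\chi$ is $\phi_\mu-\chi$.

\paragraph{Motivation.}
The following heuristic explains the construction. The simplest targeted regularizer is $\beta\{|\epsilon|^2-2\langle\epsilon,D(m,q)\rangle\}$. Its minimizer in $\epsilon$ is the desired correction $B(q)=\mP D(m,q)$, and its minimum is $-\beta|B(q)|^2$. Both $B$ and its derivative in $q$ have size $r_2$. The regularizer therefore displaces $q$ by about $\beta r_2^2$, which causes a bias $\beta r_2^3$.

The force on a head is proportional to the size of the correction that it carries. A second head need only carry the difference $B(q_2)-B(q_1)$, which has size $\beta r_2^3$. Its displacement is then smaller by another factor $\beta r_2^2$, and the argument repeats.

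\paragraph{Loss function.}
Let $1\le K\le\infty$. Put $D_0=0$ and $D_i=D(m,q_i)$, and define
\begin{equation}\label{eq:loss}
\cL_w=\ell\bigl(Y,m(X,A)\bigr)+\sum_{i=1}^K\frac1{i^2}\Bigl[-\log q_i(A\mid X)+\beta\bigl\{|\epsilon_i|^2-2\langle\epsilon_i,\,D_i-D_{i-1}\rangle\bigr\}\Bigr].
\end{equation}
We minimize $\mP_n\cL_w$ jointly over $m\in\cU$, $q_i\in\cQ$ and $\epsilon_i\in\mR^J$ with $|\epsilon_i|\le C_0$. For finite $k\le K$, the readout is
\begin{equation}\label{eq:readout}
\hat\chi_k=\mP_n\Bigl[\int_\cA b(a)\,m(X,a)\,da\Bigr]+\sum_{i=1}^k\epsilon_i .
\end{equation}

\subsection{Convergence Rate}\label{sec:rate}

\begin{assumption}[Complexity]\label{as:entropy}
Each of $\cU$ and $\cQ$ contains a $(1/n)$-net in the supremum norm with at most $e^{H}$ elements. Moreover, $J\le n$ and $s:=\sqrt{(H+\log n)/n}\le1$.
\end{assumption}

The classes may depend on $n$ and need not be convex or correctly specified. The usual error bounds for fitting them \emph{separately} are
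\begin{equation}\label{eq:rates}
r_1=\inf_{q\in\cQ}\|q-\pi\|+s,\qquad r_2=\inf_{m\in\cU}\|m-\mu\|+s .
\end{equation}

\begin{theorem}[Rate of the chained estimator]\label{thm:upper}
There are constants $C_0$, $C$ and $\beta_0\in(0,1]$, depending only on the EDF, $\cM$ and $c_\pi$, with the following property. Let $0<\beta\le\beta_0$ and $1\le K\le\infty$. Under Assumption~\ref{as:entropy}, with probability at least $1-C/n$, every $\tau$-minimizer of $\mP_n\cL_w$ satisfies
\begin{equation}\label{eq:upper}
\bigl|\hat\chi_k-\mP_n\phi_\mu\bigr|\le C\Bigl\{r_1r_2+r_2\,(C\beta r_2^2)^k+k^{3/2}\sqrt{\tau/\beta}\Bigr\}
\qquad\text{for all finite }k\le K,
\end{equation}
and $C\beta r_2^2\le1/2$. The same bound holds for the population problem with arbitrary classes, on replacing $\mP_n$ by $\mP$ and $s$ by $0$.
\end{theorem}

\begin{corollary}[Double robustness and efficiency]\label{cor:dr}
Fix $0<\beta\le\beta_0$. Let $k=\lceil\log_2n\rceil\le K\le\infty$ and $\tau\le1/(n\log^4n)$. Under Assumption~\ref{as:entropy},
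\[
|\hat\chi_k-\mP_n\phi_\mu|=O_\mP(r_1r_2)+o_\mP(n^{-1/2}).
\]
Hence $\hat\chi_k$ is consistent if $r_1\to0$ or $r_2\to0$. For fixed $b$, it is asymptotically linear with the efficient influence function if $r_1r_2=o(n^{-1/2})$.
\end{corollary}

The corollary follows by substitution in \eqref{eq:upper}. For $K=\infty$ the loss \eqref{eq:loss} does not depend on $n$, on the classes, or on which class is correct. The additional heads cause no overfitting, because $s$ is the complexity of a single head.

\begin{remark}[Continuous treatment]
Let $b_1,b_2,\dots$ be an orthonormal basis of $L^2[0,1]$ bounded by $2$. Suppose that the coefficients of $a\mapsto\mE[\mu(X,a)]$ satisfy $\sum_{j>J}\chi_j^2=O(J^{-2\nu})$. Take $J\asymp n^{1/(2\nu+1)}$, and let $\hat\psi_a$ be $h$ applied to the projection of $\sum_{j\le J}(\hat\chi_k)_jb_j(a)$ onto $\cM$. By Parseval's identity, the $L^2$ error of $\hat\psi$ is $O(\sqrt J\,|\hat\chi_k-\chi|+J^{-\nu})$. In the setting of Corollary~\ref{cor:dr}, this is $O_\mP(n^{-\nu/(2\nu+1)})$ whenever $r_1r_2=O(n^{-1/2})$.
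\end{remark}

\subsection{Optimality of the Chain}\label{sec:optimal}

Our main result shows that the feedback term in \eqref{eq:upper} cannot be improved by any choice of loss.

\begin{theorem}[Optimal error with $K$ heads]\label{thm:sharp}
Let $1\le K<\infty$, $0\le r_1\le1/2$ and $0<r_2\le\min(1,\mu_+-\mu_-)$.
\begin{enumerate}
\item[(a)] For $0<\beta\le cK^{-3}$,
\[
\inf_{\beta\text{-stable }K\text{-head schemes}}\Err(0;r_1,r_2)\;\asymp\;r_1r_2+\beta^Kr_2^{2K+1},
\]
with constants depending only on $K$, the EDF, $\cM$ and $c_\pi$. Moreover, for each such scheme there are a law and classes, with $\pi\in\cQ$, $|\cQ|\le K+1$ and outcome error at most $r_2$, for which every minimizer has error at least $c_K'\beta^Kr_2^{2K+1}$. Here $c'_K>0$ depends only on $K$.
\item[(b)] For $0<\tau\le1$ and $c_K=(K+1)^{-9/2}/4000$,
\[
c_K\,r_2\,\tau^{\frac K{2K+1}}\;\le\;\inf_{\text{all }K\text{-head schemes}}\Err(\tau;0,r_2)\;\le\;CK^{3/2}\,\tau^{\frac K{2K+1}} .
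\]
\item[(c)] For each fixed $K$-head loss, $\Err(\tau;0,r_2)$ is bounded away from zero over all $\tau>0$ and all readouts. For the infinite chain with fixed $\beta\le\beta_0$ and the readout $k=\lceil\log_2(1/\tau)\rceil$, it is $O(\sqrt\tau\log^{3/2}(1/\tau))$ as $\tau\to0$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Number of heads]\label{cor:heads}
Fix $r_2$ and $p\ge2$. As $\tau\to0$, the least $K$ for which some scheme has $\Err(\tau;0,r_2)\le\sqrt\tau\log^p(1/\tau)$ is of order $\log(1/\tau)/\log\log(1/\tau)$.
\end{corollary}

\begin{remark}[Interpretation]
Suppose that the propensity class is correct. At fixed $\beta$, a worst-case bias $O(n^{-1/2})$ is attainable exactly when $r_2=O(n^{-1/(4K+2)})$. For one head the threshold is $n^{-1/6}$, even if the propensity score is one of two known candidates. One may instead let $\beta\to0$, or redesign the loss for each $n$. At fixed $r_2$, part (b) then shows that guaranteeing accuracy $n^{-1/2}$ requires excess risk $O(n^{-1-1/(2K)})$. This is $n^{-3/2}$ for one head, compared with $n^{-1}$ for two stages.
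\end{remark}

\paragraph{Idea of the lower bound.}
We reveal candidate propensity scores one at a time along a martingale. The optimal risk is bounded and decreases as candidates are added. So there is a time before which it has decreased slowly on each of $K+1$ time scales. Slow decrease makes the optimal loss insensitive to outcome perturbations on a short scale. Accuracy of the readout makes it sensitive on the next longer scale. These two sensitivities can differ only if some head sits at a time between the two scales. Together with a head at the current time, this requires $K+1$ heads.

\begin{remark}[Scope]\label{rem:scope}
The lower bounds concern population risk minimization by the schemes of Definition~\ref{def:scheme}, whose loss is chosen before the classes. They do not restrict two-stage estimators or methods that stop gradients. In all the hard laws $\mu(\cdot,1)$ takes two values. So $\mE[h(\mu(X,1))]$ is an affine function of $\chi$ with slope of order one, and the lower bounds hold for this estimand as well, up to constants.
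\end{remark}

\subsection{Exponential Family Examples}\label{sec:examples}

Only the first term of \eqref{eq:loss} depends on the family. In both examples we take $b(a)=(1-a,a)$, and write $(\hat p_0,\hat p_1)$ for \eqref{eq:readout} projected onto $\cM^2$.

\paragraph{Bernoulli distribution.}
Here $\ell(y,u)=-y\log u-(1-y)\log(1-u)$. The contrast $\psi_1-\psi_0$ is the causal log odds ratio, estimated by $\operatorname{logit}\hat p_1-\operatorname{logit}\hat p_0$.

\paragraph{Poisson distribution.}
Here $\ell(y,u)=u-y\log u$. The contrast is the causal log rate ratio, estimated by $\log(\hat p_1/\hat p_0)$.

By Corollary~\ref{cor:dr}, both estimators are consistent when either class is correct and $s\to0$.

\section{Conclusion}

Joint minimization of one per-sample loss can recover the product remainder of two-stage estimation. With $K$ propensity heads, the feedback bias of a stable loss can be reduced to order $2K+1$ in the outcome error and no further. The chained loss attains this order for every EDF. Our results are theoretical. The upper bound assumes separately parameterized heads and an optimizer that reaches the stated tolerance. Extending it to a trained shared representation remains open.

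\begin{thebibliography}{99}\small
\bibitem[Balakrishnan et~al.(2023)]{bkw} S.~Balakrishnan, E.~H. Kennedy and L.~Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem[Chernozhukov et~al.(2018)]{dml} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 2018.
\bibitem[Chernozhukov et~al.(2022)]{riesznet} V.~Chernozhukov, W.~Newey, V.~Quintas-Mart\'inez and V.~Syrgkanis. RieszNet and ForestRiesz: automatic debiased machine learning with neural nets and random forests. \emph{ICML}, 2022.
\bibitem[Fissler and Hoga(2021)]{fh} T.~Fissler and Y.~Hoga. Backtesting systemic risk forecasts using multi-objective elicitability. arXiv:2104.10673, 2021.
\bibitem[Frongillo and Kash(2021)]{fk} R.~Frongillo and I.~A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 2021.
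\bibitem[Giles(2008)]{giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem[Gu et~al.(2026)]{gu} Y.~Gu, Q.~Yin, T.~Cai and J.~Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
\bibitem[Hines and Hines(2024)]{hines} C.~L. Hines and O.~J. Hines. Automatic debiasing of neural networks via moment-constrained learning. arXiv:2409.19777, 2024.
\bibitem[Jin and Syrgkanis(2025)]{js} J.~Jin and V.~Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.
\bibitem[Kim et~al.(2022)]{kim} M.~P. Kim, C.~Kern, S.~Goldwasser, F.~Kreuter and O.~Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. \emph{PNAS}, 2022.
\bibitem[Li et~al.(2025)]{li} J.~Li, Z.~Yang, J.~Xu, E.~Hua, Z.~Zou, P.~Zhen and J.~Guo. Targeted regularization for causal effect estimation with exponential dispersion family outcomes. arXiv:2502.07295, 2025.
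\bibitem[Nie et~al.(2021)]{nie} L.~Nie, M.~Ye, Q.~Liu and D.~Nicolae. VCNet and functional targeted regularization for learning causal effects of continuous treatments. \emph{ICLR}, 2021.
\bibitem[Robins and Ritov(1997)]{rr} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 1997.
\bibitem[Robins et~al.(1994)]{rrz} J.~M. Robins, A.~Rotnitzky and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 1994.
\bibitem[Shi et~al.(2019)]{shi} C.~Shi, D.~M. Blei and V.~Veitch. Adapting neural networks for the estimation of treatment effects. \emph{NeurIPS}, 2019.
\bibitem[Steinwart(2007)]{steinwart} I.~Steinwart. How to compare different loss functions and their risks. \emph{Constructive Approximation}, 2007.
\bibitem[van~der Laan and Gruber(2010)]{ctmle} M.~J. van~der Laan and S.~Gruber. Collaborative double robust targeted maximum likelihood estimation. \emph{International Journal of Biostatistics}, 2010.
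\bibitem[van~der Laan and Rubin(2006)]{tmle} M.~J. van~der Laan and D.~Rubin. Targeted maximum likelihood learning. \emph{International Journal of Biostatistics}, 2006.
\bibitem[Zigler et~al.(2013)]{zigler} C.~M. Zigler, K.~Watts, R.~W. Yeh, Y.~Wang, B.~A. Coull and F.~Dominici. Model feedback in Bayesian propensity score estimation. \emph{Biometrics}, 2013.
\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\paragraph{NN-based Estimators and Feedback}
The closest works are those of \citet{shi}, \citet{nie} and \citet{li}. \citet{shi} argue that targeted regularization preserves consistency when both models are correct. \citet{riesznet} and \citet{hines} use multitask losses to learn Riesz representers. Feedback from an outcome model into a propensity score is well known in Bayesian analysis \citep{zigler}, and the tension between likelihood methods and propensity weighting goes back to \citet{rr}. Collaborative targeting \citep{ctmle} uses several propensity fits, but constructs them sequentially. \citet{kim} obtain robustness by making the outcome residual nearly orthogonal to a whole class of weights. Boosting constructions of this kind use a number of class members polynomial in the inverse accuracy, whereas the chain uses a logarithmic number. Estimating a quantity through successive small differences is the principle of multilevel Monte Carlo \citep{giles}. We use it to reduce feedback and not variance.

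\paragraph{Lower Bounds and Elicitation}
The product term $r_1r_2$ is unavoidable for structure-agnostic estimators \citep{bkw,js}. \citet{gu} refine such rates by separating approximation error from stochastic error. These results concern unrestricted estimators, for which no feedback term arises. It is also known that a pair of quantities obtained by two successive risk minimizations need not minimize one loss \citep{fk,fh}. Those arguments use the symmetry of the Hessian of a smooth risk and give no rates. The function $\Err$ is an inverse calibration function in the sense of \citet{steinwart}. To our knowledge, the chained loss and the exponents $2K+1$ and $K/(2K+1)$ have not appeared in this literature.

\section{Proof Details}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:upper} (Rate of the chained estimator)}

Write $r(m)=\|m-\mu\|+s$ and $d(q)=\|q-\pi\|+s$. Both are at most $C$.

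\medskip\noindent\textbf{Step 1. A good event.}
We claim that, with probability at least $1-C/n$, all $m\in\cU$ and $q\in\cQ$ satisfy
\begin{gather}
c\,r(m)^2-Cs^2\le\mP_n[\ell(Y,m)-\ell(Y,\mu)]\le C\,r(m)^2,\label{E1}\\
c\,d(q)^2-Cs^2\le\mP_n\log(\pi/q)\le C\,d(q)^2,\label{E2}\\
|\mP_n[D(m,q)-D(m,\pi)]|\le C\,r(m)\,d(q),\label{E3}\\
|\mP_nD(m,\pi)|\le C\,r(m),\qquad |\mP_n(\phi_m-\phi_\mu)|\le Cs\,r(m).\label{E4}
\end{gather}
First take $\mP$ in place of $\mP_n$ and $s=0$. Then \eqref{E1} and \eqref{E2} hold because these Kullback--Leibler divergences are comparable to squared distances on the given compact ranges. Conditioning on $(X,A)$ and applying the Cauchy--Schwarz inequality gives \eqref{E3} and the first part of \eqref{E4}. Finally, $\mP\phi_m=\chi$ for every $m$.

Each coordinate of each of the five functions has the form $f=u(X,A)+v(X,A)Y$, with $|u|,|v|\le C$ and $\|u\|+\|v\|\le C\sigma$. In the order displayed, $\sigma$ equals $\|m-\mu\|$, $\|q-\pi\|$, $\|q-\pi\|$, $1$ and $\|m-\mu\|$. The EDF satisfies $\mE[|Y|^p\mid X,A]\le p!\,C^p$, so $\mP|f|^p\le p!\,C^p\sigma^2$ for integers $p\ge2$. Bernstein's inequality gives
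\[
|(\mP_n-\mP)f|\le C\bigl(\sigma\sqrt{x/n}+x/n\bigr)
\]
with probability at least $1-2e^{-x}$. Take $x=2H+2\log n$, and a union bound over the nets and the $J$ coordinates. Moving to a nearest net point changes $f$ by at most $C(1+|Y|)/n$, and $\mP_n|Y|\le C$ with probability at least $1-C/n$. Hence $|(\mP_n-\mP)f|\le Cs(\sigma+s)$ uniformly, which proves the claim.

The remaining steps use only \eqref{E1}--\eqref{E4}, so they also prove the population statement.

\medskip\noindent\textbf{Step 2. Profiling the fluctuation.}
Let $B_i=\mP_nD_i$ and $r=r(m)$. By \eqref{E3} and \eqref{E4}, $|B_i|\le Cr\le C$. Choose $C_0$ to be twice the last constant, so that $\epsilon_i=B_i-B_{i-1}$ is always feasible. Completing the square gives
\[
\mP_n\cL_w=F(m,q)+\beta\sum_ii^{-2}\,|\epsilon_i-(B_i-B_{i-1})|^2,
\]
where
\[
F(m,q)=\mP_n\ell(Y,m)-\sum_ii^{-2}\bigl\{\mP_n\log q_i+\beta|B_i-B_{i-1}|^2\bigr\}.
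\]
Let $w$ be a $\tau$-minimizer. Then its heads form a $\tau$-minimizer of $F$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:eps}
\Bigl|\sum_{i\le k}\epsilon_i-B_k\Bigr|\le k^{3/2}\sqrt{\tau/\beta}.
\end{equation}

\medskip\noindent\textbf{Step 3. The outcome head.}
Replace $m$ by any $m'\in\cU$. By \eqref{E1} and $|B_i|\le Cr$,
\[
cr^2-Cs^2\le Cr(m')^2+\tau+C\beta r^2 .
\]
For small $\beta_0$ this yields $r\le C(r_2+\sqrt\tau)$.

\medskip\noindent\textbf{Step 4. A maximum principle along the chain.}
Fix $q_*\in\cQ$. Put $d_*=d(q_*)$, $B_*=\mP_nD(m,q_*)$ and $e_j=|B_j-B_*|$, with $e_{K+1}=0$ if $K<\infty$. By \eqref{E3} and \eqref{E4},
\begin{equation}\label{eq:ej}
e_0\le Cr,\qquad e_j\le Cr\,\{d(q_j)+d_*\}\quad(1\le j\le K).
\end{equation}
Replace the single head $q_j$ by $q_*$. This affects its own likelihood term and at most two squared differences. For the latter,
\[
|B_j-B_{j\pm1}|^2-|B_*-B_{j\pm1}|^2\le e_j^2+2e_je_{j\pm1}.
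\]
The replacement lowers $F$ by at most $\tau$. Multiplying by $j^2$ and using \eqref{E2} and $s\le d_*$, we obtain
\[
d(q_j)^2\le C(d_*^2+j^2\tau)+C\beta\,e_j(e_j+e_{j-1}+e_{j+1}).
\]
Insert this in the square of \eqref{eq:ej}. For small $\beta_0$ the term $C\beta r^2e_j^2$ can be absorbed on the left. Since $e^2\le u^2+ev$ implies $e\le u+v$ for $u,v\ge0$, it follows that
\begin{equation}\label{eq:rec}
e_j\le\Delta_j+\gamma\,(e_{j-1}+e_{j+1}),\qquad \Delta_j=Cr(d_*+j\sqrt\tau),\quad\gamma=C\beta r^2\le\tfrac14 .
\end{equation}
Let $\bar e_j=2\Delta_j+(2\gamma)^je_0$. Because $\Delta_j$ is affine in $j$, for $j\ge1$ we have
\[
\Delta_j+\gamma(\bar e_{j-1}+\bar e_{j+1})=(1+4\gamma)\Delta_j+(\tfrac12+2\gamma^2)(2\gamma)^je_0\le\bar e_j .
\]
Thus $z_j=e_j-\bar e_j$ satisfies $z_j\le\gamma(z_{j-1}+z_{j+1})$ for $1\le j\le K$. It is bounded above, and it is nonpositive at $j=0$ and, if $K<\infty$, at $j=K+1$. Therefore $\sup_jz_j^+\le2\gamma\sup_jz_j^+$, which forces $z_j\le0$. We conclude that
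\begin{equation}\label{eq:ek}
e_k\le Cr(d_*+k\sqrt\tau)+Cr(2\gamma)^k .
\end{equation}

\medskip\noindent\textbf{Step 5. Combining all terms.}
We have
\[
\hat\chi_k-\mP_n\phi_\mu=\Bigl(\sum_{i\le k}\epsilon_i-B_k\Bigr)+(B_k-B_*)+\bigl(B_*-\mP_nD(m,\pi)\bigr)+\mP_n(\phi_m-\phi_\mu).
\]
Apply \eqref{eq:eps}, \eqref{eq:ek}, \eqref{E3} and \eqref{E4}, and take the infimum over $q_*$. This bounds the norm by
\[
C\bigl\{r\,r_1+r(2\gamma)^k+k^{3/2}\sqrt{\tau/\beta}\bigr\}.
\]
If $\sqrt\tau\le r_2$, Step 3 gives $r\le Cr_2$, and \eqref{eq:upper} follows. Otherwise $r\le C\sqrt\tau$, and the last term dominates the first two up to a constant. Since $r_2\le C$, decreasing $\beta_0$ once more ensures $C\beta r_2^2\le1/2$. \qed

\subsection{The hard family}\label{app:family}

Fix $K<\infty$ and a loss satisfying (D1) and (D2). Write $\delta=r_2$.

\paragraph{A tree of time scales.}
Choose positive integers $L_1,\dots,L_K$. Consider the rooted tree of depth $K$ in which each node of depth $j-1$ has $L_j^2$ children. It has $n_j=(L_1\cdots L_j)^2$ nodes of depth $j$, with $n_0=1$. A depth-first traversal enters each node $v$ at a time $v^-$ and leaves it at a time $v^+$. These times are distinct and make up $\{1,\dots,N\}$, where $N=2\sum_jn_j$. We call $v$ \emph{open} at time $t$ if $v^-\le t<v^+$. At most $K+1$ nodes are open at any time. For $v$ of depth $j$, set
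\[
\alpha(v)=\alpha_{v^-}=\alpha_{v^+}=\{2(K+1)n_j\}^{-1/2}.
\]
Then $\sum_{i\le N}\alpha_i^2=1$, and so $c_0:=\prod_{i\le N}(1+\alpha_i^2)^{-1}\ge e^{-1}$.

\paragraph{Candidate propensity scores.}
Under a reference law $\Lambda$, let $x_1,\dots,x_N$ be independent with density $e^{-|x|}/2$, and let $\zeta$ be an independent uniform variable on $[0,1]$. The covariate is $(x_1,\dots,x_N,\zeta)$, transported to $[0,1]^d$ by a Borel isomorphism. For $0\le t\le N$, put $U_t=\sum_{i\le t}\alpha_ix_i$ and
\[
H_t=\tfrac12\,\mE_\Lambda[\sin U_N\mid x_1,\dots,x_t]=\tfrac12\sin(U_t)\prod_{i>t}(1+\alpha_i^2)^{-1},
\qquad q^t(1\mid x)=\frac1{2+H_t}.
\]
Thus $(H_t)$ is a mean-zero martingale bounded by $1/2$, and $q^t(1\mid x)\in[2/5,2/3]$ is a function of $U_t$.

\paragraph{The laws.}
Let $S\subset\{0,\dots,N\}$ with $1\le|S|\le K+1$, and let $\xi=(\xi_v)\in[-1,1]^{\text{nodes}}$. Put $\rho=1/\{4(K+1)^2\}$ and
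\[
V=\rho\sum_{v\text{ open at some time in }S}\xi_v\,\bigl(\sgn x_{v^-}-\sgn x_{v^+}\bigr),
\]
so that $|V|\le1/2$. With $t=\max S$, define $\mP_{S,\xi}$ by
\begin{equation}\label{eq:law}
\begin{gathered}
A\sim\text{Bernoulli}(1/2),\qquad X\mid A=1\sim\Lambda,\qquad X\mid A=0\sim(1+H_t)\Lambda,\\
\mu(X,0)=\mu_-,\qquad\mu(X,1)=\mu_-+\delta\,\mathbf 1\{\zeta\le\tfrac12+V\}.
\end{gathered}
\end{equation}
Its propensity score is $q^t$, and its $(X,A)$-marginal does not depend on $\xi$. We pair it with the classes $\cU=\{\mu_-\}$ and $\cQ_S=\{q^{t'}:t'\in S\}$. The propensity class is correct and the outcome error is at most $\delta$.

From now on, $w$ has outcome head $\mu_-$ and propensity heads among $q^0,\dots,q^N$. Let $S_w$ be the set of times of its heads, so $|S_w|\le K$.

\begin{lemma}[Linear structure]\label{lem:linear}
\textup{(i)} The target is
\[
\chi(\mP_{S,\xi})=\mu_-+\frac\delta2+\frac{\delta\rho c_0}4\sum_{v\text{ open at }\max S}\alpha(v)\,\xi_v .
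\]
\textup{(ii)} For each $w$ there is an affine function $R_w(\xi)\in[0,1]$ such that $\mP_{S,\xi}\cL_w=R_w(\xi)$ for every admissible $S\supset S_w$. Its slope in $\xi_v$ is $\alpha(v)\{\sigma_w(v^-)-\sigma_w(v^+)\}$, where the numbers $\sigma_w(i)$ satisfy
\begin{equation}\label{eq:sigma}
\sigma_w(i)=0\ \text{ if }i>\max S_w,\qquad
\sigma_w(i)=\sigma_w(i')\ \text{ if }i<i'\text{ and }S_w\cap[i,i')=\emptyset .
\end{equation}
\end{lemma}

\begin{proof}
For a standard Laplace variable $x$ and real $\omega$,
\begin{equation}\label{eq:fourier}
\mE\,e^{\mathrm i\omega x}=\frac1{1+\omega^2},\qquad
\mE\bigl[\sgn(x)\,e^{\mathrm i\omega x}\bigr]=\frac{\mathrm i\omega}{1+\omega^2}.
\end{equation}

(i) Let $t=\max S$. The law of $X$ is $(1+H_t/2)\Lambda$, so $\chi=\mu_-+\delta/2+(\delta/2)\mE_\Lambda[H_tV]$. By \eqref{eq:fourier}, $\mE_\Lambda[H_t\sgn x_i]$ equals $c_0\alpha_i/2$ for $i\le t$, and it is zero for $i>t$. Hence only the nodes open at $t$ contribute, which gives the formula.

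(ii) By (D1) and (D2), there are bounded measurable functions $g^0,g^1,g$ of $(U_{t'})_{t'\in S_w}$, not depending on $S$ or $\xi$, such that
\[
\mP_{S,\xi}\cL_w=\tfrac12\mE_\Lambda[(1+H_t)g^0]+\tfrac12\mE_\Lambda\bigl[g^1+(\tfrac12+V)g\bigr].
\]
Here $g$ is the difference between the expected losses of a treated unit under $f_{\mu_-+\delta}$ and $f_{\mu_-}$. By the martingale property, the first term is the same for all $t\ge\max S_w$. Put
\[
\sigma_w(i)=\frac{\rho}{2\alpha_i}\,\mE_\Lambda[g\,\sgn x_i].
\]
The first assertion of \eqref{eq:sigma} follows from independence. If $S_w\cap[i,i')=\emptyset$, then $g$ depends on $(x_i,x_{i'})$ only through $W=\alpha_ix_i+\alpha_{i'}x_{i'}$. By \eqref{eq:fourier}, the signed measure $\mE_\Lambda[\alpha_i^{-1}\sgn(x_i)\mathbf 1\{W\in\cdot\}]$ has Fourier transform
\[
\frac{\mathrm i\omega}{(1+\alpha_i^2\omega^2)(1+\alpha_{i'}^2\omega^2)},
\]
which is symmetric in $i$ and $i'$. Conditioning on the other coordinates gives $\sigma_w(i)=\sigma_w(i')$.

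In particular, $\sigma_w(v^-)=\sigma_w(v^+)$ for every node that is not open at any time in $S_w$. Such nodes do not affect the risk, whether or not they appear in $V$. The risk therefore does not depend on $S\supset S_w$, and it has the stated slopes.
\end{proof}

\subsection{Counting time scales}

Call the loss \emph{$(\tau,\eta)$-separating} on the tree if the following holds for all $S,\xi,\xi'$ with $|\chi(\mP_{S,\xi})-\chi(\mP_{S,\xi'})|>2\eta$. Along any sequence of parameters whose excess risk under $\mP_{S,\xi}$ tends to zero, the excess risk under $\mP_{S,\xi'}$ has lower limit at least $\tau$. Parameters and excess risks refer to the classes $\cU$ and $\cQ_S$.

\begin{lemma}[Scale inequality]\label{lem:scales}
Suppose that the loss is $(\tau_j,\eta_j)$-separating on the tree, with $\tau_j,\eta_j>0$, for $j=0,\dots,K$. Put $y_j=124(K+1)^{5/2}\eta_j/\delta$. Then
\begin{equation}\label{eq:star}
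1\le\sum_{j=0}^Ky_j\,L_1\cdots L_j+256K^3\sum_{j=0}^{K-1}\frac{y_j^2}{\tau_jL_{j+1}} .
\end{equation}
Consequently, if the loss is $(\tau,\eta)$-separating on every tree, with $0<\tau\le1$ and $\eta>0$, then
\begin{equation}\label{eq:exponent}
\eta\ge c_K\,\delta\,\tau^{K/(2K+1)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be uniform on its cube. All probabilities and expectations in this proof refer to $\xi$. Define
\[
G_t(\xi)=\inf\bigl\{R_w(\xi):S_w\subset\{0,\dots,t\}\bigr\}\in[0,1].
\]
This function is concave in $\xi$ and nonincreasing in $t$. By \eqref{eq:sigma}, it does not depend on $\xi_v$ when $v^->t$.

\medskip\noindent\textbf{Step 1. A time of slow decrease.}
Let $\lambda(v)=\mE[G_{v^--1}-G_{v^+}]\ge0$. The root has $\lambda\le1$, and the values of $\lambda$ at the children of $v$ sum to at most $\lambda(v)$. Repeatedly choosing a child with the smallest value gives a path $v_0,\dots,v_K$ from the root to a leaf with $\lambda(v_j)\le1/n_j$. Fix $t=v_K^-$. The nodes open at $t$ are exactly $v_0,\dots,v_K$. Let $\mathbf e_j$ be the coordinate vector of $v_j$.

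For each $\xi$, choose a minimizing sequence for $G_t(\xi)$ along which $S_w$ is constant and $R_w$ converges. This is possible because there are finitely many sets $S_w$, and the $R_w$ are bounded affine functions on a finite-dimensional cube. The limit $R^\xi$ is an affine function with $R^\xi\ge G_t$ and $R^\xi(\xi)=G_t(\xi)$. Let $g_j(\xi)$ be its slope in the direction $\mathbf e_j$. Then $g_j$ is nonincreasing along lines in that direction. It equals the corresponding partial derivative of $G_t$ almost everywhere, so it is Lebesgue measurable.

\medskip\noindent\textbf{Step 2. Some scale contains no head.}
The $K+1$ sets $[v_0^-,v_1^-),\dots,[v_{K-1}^-,v_K^-),\{t\}$ are disjoint, so $S_w$ misses one of them. Also $\sigma_w(v_j^+)=0$ for all $j$, since $v_j^+>t$. By Lemma~\ref{lem:linear}(ii), every $\xi$ satisfies
\begin{equation}\label{eq:pigeon}
g_K=0\qquad\text{or}\qquad g_j=\frac{\alpha(v_j)}{\alpha(v_{j+1})}\,g_{j+1}=L_{j+1}\,g_{j+1}\ \text{ for some }j<K .
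\end{equation}

\medskip\noindent\textbf{Step 3. The slopes are rarely large.}
Let $\Gamma=G_{v_j^--1}-G_t$. Then $\Gamma\ge0$ and $\mE\Gamma\le\lambda(v_j)\le1/n_j$. Its first term does not depend on $\xi_{v_j}$, so within the cube
\[
\Gamma(\xi+u\mathbf e_j)\ge\Gamma(\xi)-u\,g_j(\xi)\ge-u\,g_j(\xi).
\]
Let $\bar\Gamma$ be the average of $\Gamma$ over $\xi_{v_j}$, and put $\theta=1/(4K)$. If $|\xi_{v_j}|\le1-\theta$, integrate over the $u$ with $|u|\le\theta$ and sign opposite to $g_j(\xi)$. This gives $\bar\Gamma\ge\theta^2|g_j(\xi)|/4$. By Markov's inequality,
\begin{equation}\label{eq:large}
\Pr\Bigl(|g_j|>\frac4{\theta^3n_j}\Bigr)\le\Pr\bigl(|\xi_{v_j}|>1-\theta\bigr)+\Pr\Bigl(\bar\Gamma>\frac1{\theta n_j}\Bigr)\le2\theta .
\end{equation}

\medskip\noindent\textbf{Step 4. The slopes are rarely small.}
Put $u_j=y_j\sqrt{n_j}$. Since $32\sqrt2\,e<124$, we have $\delta\rho c_0\,\alpha(v_j)u_j/4>2\eta_j$. Suppose that $\xi$ and $\xi'=\xi+u_j\mathbf e_j$ both lie in the cube. Take the sequence chosen at $\xi$, and let $S=S_w\cup\{t\}$. The optimal risk over $\cQ_S$ is at least $G_t$, so this sequence is also minimizing under $\mP_{S,\xi}$. By Lemma~\ref{lem:linear}(i), the targets under $\mP_{S,\xi}$ and $\mP_{S,\xi'}$ differ by more than $2\eta_j$. Separation gives
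\[
G_t(\xi)+u_j\,g_j(\xi)=R^\xi(\xi')\ge G_t(\xi')+\tau_j .
\]
The same argument with the sequence chosen at $\xi'$ gives $G_t(\xi')-u_jg_j(\xi')\ge G_t(\xi)+\tau_j$. Adding the two inequalities,
\[
g_j(\xi)-g_j(\xi+u_j\mathbf e_j)\ge2\tau_j/u_j .
\]
By monotonicity, the set $\{|g_j|\le z\}$ meets each line in the direction $\mathbf e_j$ in an interval of length at most $u_j(1+zu_j/\tau_j)$. Hence, for $z\ge0$,
\begin{equation}\label{eq:small}
\Pr(|g_j|\le z)\le\frac{u_j}2+\frac{z\,u_j^2}{2\tau_j}.
\end{equation}

\medskip\noindent\textbf{Step 5. Conclusion.}
Put $z_j=4/(\theta^3n_jL_{j+1})$ for $j<K$, and $z_K=0$. Outside the events in \eqref{eq:large} for $j=1,\dots,K$, the alternative \eqref{eq:pigeon} gives $|g_j|\le z_j$ for some $j$. By \eqref{eq:small},
\[
1\le2K\theta+\frac12\sum_{j=0}^Ky_j\sqrt{n_j}+\sum_{j=0}^{K-1}\frac{2y_j^2}{\theta^3\tau_jL_{j+1}} .
\]
Substituting $\theta=1/(4K)$ gives \eqref{eq:star}.

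For \eqref{eq:exponent}, take $(\tau_j,\eta_j)=(\tau,\eta)$ and $L_j=\lfloor\tau^{-1/(2K+1)}\rfloor\ge\frac12\tau^{-1/(2K+1)}$ for all $j$. Write $y_j=y\,\tau^{K/(2K+1)}$. Then \eqref{eq:star} implies $1\le(K+1)y+512K^4y^2$, so $y\ge1/(32K^2)$. Since $32\cdot124<4000$, this proves \eqref{eq:exponent}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp} (Optimal error with $K$ heads)}

\noindent\textbf{Step 1. Upper bounds.}
The conditional expectation of \eqref{eq:loss} is bounded in absolute value by a constant $C_1$, uniformly in $K$ and $\beta\le\beta_0$. Hence $(\cL_w+C_1)/(2C_1)$ satisfies (D1) and (D2). With the readout $k=K<\infty$, the computation leading to \eqref{eq:eps} shows that this scheme is $\beta/(2C_1K^3)$-stable. Now apply the population version of Theorem~\ref{thm:upper}, in which $\mP\phi_\mu=\chi$ and the tolerance is $2C_1\tau$. For (a), use the weight $2C_1K^3\beta$ and $\tau=0$. For (b), use the weight $c\,\tau^{1/(2K+1)}$ with $c$ small. For (c), use $K=\infty$ and $(C\beta r_2^2)^k\le2^{-k}\le\tau$.

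\medskip\noindent\textbf{Step 2. Lower bounds in (b) and (c).}
Suppose that $\Err(\tau;0,\delta)\le\eta$ for some readout, with $\tau,\eta>0$. The readout of a given $w$ is the same under $\mP_{S,\xi}$ and $\mP_{S,\xi'}$. If the targets differ by more than $2\eta$, then no $w$ is a $\tau$-minimizer under both laws. So the loss is $(\tau,\eta)$-separating on every tree, and \eqref{eq:exponent} proves (b).

If the first assertion of (c) failed, then for every $\eta>0$ there would be a $\tau>0$ for which the loss is $(\tau,\eta)$-separating on every tree. Choose $\eta_0,\tau_0,L_1,\eta_1,\tau_1,\dots,L_K,\eta_K,\tau_K$ in this order. Taking each $\eta_j$ small and each $L_j$ large makes every one of the $2K+1$ terms in \eqref{eq:star} smaller than $1/(2K+1)$. This is a contradiction.

\medskip\noindent\textbf{Step 3. The feedback term in (a).}
Consider a $\beta$-stable scheme with $\beta\le1$. Minimizers exist for finite classes. Put
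\[
T=(K+1)^K,\qquad \eta_*=\frac14\,\beta^K\Bigl(\frac{c_K\delta}{T+1}\Bigr)^{2K+1}.
\]
Suppose that, on every tree, each law $\mP_{S,\xi}$ has some minimizer with error at most $\eta_*$. We show that the loss is then $(4\beta\eta_*^2,\,2(T+1)\eta_*)$-separating.

Let the targets under $\mP_{S,\xi}$ and $\mP_{S,\xi'}$ differ by more than $4(T+1)\eta_*$. For $i=1,\dots,T+1$, choose a minimizer $w_i$ with error at most $\eta_*$ at the point $\xi^i=\xi+i(\xi'-\xi)/(T+1)$. There are at most $T$ choices of heads, so two of these minimizers, $w_i$ and $w_{i'}$ with $i<i'$, have the same heads. Their targets differ by more than $4\eta_*$, and hence their readouts differ by more than $2\eta_*$. By stability,
\[
R_{w_i}(\xi^{i'})-R_{w_{i'}}(\xi^{i'})\ge4\beta\eta_*^2 .
\]
The affine function $R_{w_i}-R_{w_{i'}}$ is nonpositive at $\xi^i$, so it is at least $4\beta\eta_*^2$ at $\xi'$ as well. Let $R$ be any subsequential limit of the risk functions of a minimizing sequence at $\xi$. Then $R-R_{w_i}$ is nonpositive at $\xi$ and nonnegative at $\xi^i$, so it is nonnegative at $\xi'$. Therefore $R(\xi')\ge R_{w_{i'}}(\xi')+4\beta\eta_*^2$, which proves separation.

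Since $4\beta\eta_*^2\le1$, inequality \eqref{eq:exponent} gives
\[
2(T+1)\eta_*\ge c_K\delta\,(4\beta\eta_*^2)^{K/(2K+1)}.
\]
Rearranging, $2\eta_*\ge\beta^K\{c_K\delta/(T+1)\}^{2K+1}=4\eta_*$, a contradiction. So under some $\mP_{S,\xi}$ every minimizer has error greater than $\eta_*$. The class $\cQ_S$ contains $\pi$ and has at most $K+1$ elements.

\medskip\noindent\textbf{Step 4. The product term in (a).}
In \eqref{eq:law}, replace $H_t$ by $r_1\sgn x_1$ and $V$ by $\pm\frac12\sgn x_1$. Take $\cU=\{\mu_-\}$ and $\cQ=\{1/2\}$. The propensity error is at most $r_1$. The two laws have the same $(X,A)$-marginal and the same $(A,Y)$-marginal. The heads are constant, so by (D1) the two laws have the same minimizers, with the same readouts. Their targets differ by $r_1\delta/2$. Hence $\Err(0;r_1,r_2)\ge r_1r_2/4$. Together with Step 3, this proves (a). \qed

\subsection{Proof of Corollary \ref{cor:heads} (Number of heads)}

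Put $l=\log(1/\tau)$, so that $\tau^{K/(2K+1)}=\sqrt\tau\,e^{l/(4K+2)}$. For $K=\lceil l/\log l\rceil$, the upper bound in Theorem~\ref{thm:sharp}(b) is at most $C\sqrt\tau\,l^{7/4}$, which is below $\sqrt\tau\,l^2$ for small $\tau$. Conversely, suppose that a scheme with $K\le l$ heads has error at most $\sqrt\tau\,l^p$. The lower bound gives $e^{l/(4K+2)}\le l^p/(c_Kr_2)$. Hence $l/(4K+2)=O(\log l)$, so $K$ is at least a constant multiple of $l/\log l$. \qed

\end{document}
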